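\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\law}{Law}

\title{Sharp Mixing Times and Cutoff for Hit-and-Run\\ in Gaussian Targets with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bou-Rabee, Eberle and Oberd\"orster showed that Hit-and-Run with a Gaussian target on $\mathbb R^d$ contracts in Wasserstein distance at an explicit rate $\rho$, and mixes in $\rho^{-1}$ steps up to a constant and a logarithm of the dimension and the condition number. We determine the mixing time. For every covariance matrix and every $n$, the total variation distance after $n$ steps, from the worst starting point in the ellipsoid carrying the bulk of the target, equals $\min\{1,\sqrt d\,(1-2\rho)^n\}$ up to absolute constants. As $d\to\infty$ there is cutoff at time $(\log d)/(4\rho)$ with window $\rho^{-1}$, with no assumption on the conditioning. We also locate the mixing time from a typical point, find the limit profile under a mild spectral condition, and evaluate $\rho$ up to constants for every covariance. The proof conditions on the absolute values of the coordinates of the directions and averages over their signs.
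\end{abstract}

\section{Introduction}

Hit-and-Run \cite{Turchin,Smith} updates its state by drawing a uniformly random line through it and resampling from the target restricted to that line. If the line is instead parallel to a random coordinate axis, one obtains the random-scan Gibbs sampler. The two chains differ already for the standard Gaussian on $\mathbb R^d$. Both shrink the mean by the factor $1-1/d$ per step. From a deterministic start, the Gibbs sampler must nevertheless run for about $d\log d$ steps, until every coordinate has been updated. We will see that Hit-and-Run needs half as many, and that the mechanism behind this works for every covariance matrix.

Most of the theory of Hit-and-Run concerns convex bodies. The conductance bounds of Lov\'asz \cite{Lovasz} and Lov\'asz and Vempala \cite{LV} were improved for isotropic bodies by Chen and Eldan \cite{CE}, and recently by Zhang \cite{Zhang} and by Kook and Vempala \cite{KV}. For smooth, strongly log-concave targets with condition number $\kappa$, Ascolani, Lavenant and Zanella \cite{ALZ} proved that relative entropy contracts at rate $1/(\kappa d)$. These results are designed for large classes of targets and do not identify the mixing time of a given one.

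For a Gaussian target $\gamma^\C=\N(0,\C)$, Bou-Rabee, Eberle and Oberd\"orster \cite{BEO} found the relevant time scale. Let $v$ be uniform on $\mathbb S^{d-1}$, and set
\begin{equation}\label{eq:rho}
 w=\frac{\C^{-1/2}v}{|\C^{-1/2}v|},\qquad \Lambda=\E[ww^T],\qquad \rho=\tfrac12\lambda_{\min}(\Lambda).
\end{equation}
They showed that the Hit-and-Run kernel $\pi$ contracts at rate $\rho$ in the $L^2$-Wasserstein distance for the norm $|\C^{-1/2}\cdot|$, and that $\rho$ can have the ballistic order $\kappa^{-1/2}$. Write $W$ for this distance between an initial law $\nu$ and $\gamma^\C$. Their mixing theorem \cite[Theorem 2]{BEO} reads
\begin{equation}\label{eq:BEO}
 \tmix(\eps,\nu):=\min\{n:\TV(\nu\pi^n,\gamma^\C)\le\eps\}
 \le \frac C\rho\log\frac{C'\max(\kappa,\|\C\|,\|\C^{-1}\|)\,d\,W}{\eps}
\end{equation}
with absolute constants $C,C'$.

Cutoff is known for some related chains, such as Glauber dynamics of the lattice free field \cite{GG,Bristiel} and Kac's walk on the sphere \cite{JM}. We are not aware of a cutoff theorem for Hit-and-Run in Gaussian targets of general covariance. Sharp entropy contraction, which for Gaussian block dynamics is a Brascamp--Lieb inequality (see \cite{CS}), does not provide one. Starting from entropy of order $d$, contraction by $1-2\rho$ per step and Pinsker's inequality lead to $(\log d)/(2\rho)$ steps, which is twice the true value.

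\paragraph{Main result for Hit-and-Run}
For $K\ge1$ let $E_K=\{x:|\C^{-1/2}x|\le K\sqrt d\}$. When $K>1$, this ellipsoid carries all but an exponentially small part of the target mass. Theorem~\ref{thm:mix} shows that for all $d\ge2$, all $\C$ and all $n$,
\begin{equation}\label{eq:twosided}
 c\min\{1,\sqrt d\,(1-2\rho)^n\}\ \le\ \sup_{x\in E_K}\TV\big(\pi^n(x,\cdot),\gamma^\C\big)\ \le\ CK^2\sqrt d\,(1-2\rho)^n
\end{equation}
with absolute constants $c,C>0$, and that for every $\eps\in(0,1)$,
\begin{equation}\label{eq:cutoff}
 \sup_{x\in E_K}\tmix(\eps,\delta_x)=\frac{\log d}{4\rho}+O_{K,\eps}\Big(\frac1\rho\Big).
\end{equation}
Thus every sequence of Gaussian targets of growing dimension exhibits cutoff. For general initial laws, \eqref{eq:BEO} is replaced by
\begin{equation}\label{eq:general}
 \tmix(\eps,\nu)\le\frac1{2\rho}\log\Big(\frac C\eps\min\Big\{\frac{d+W^2}{\sqrt d},\ 1+\frac{W^2}\eps\Big\}\Big).
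\end{equation}
The eigenvalues of $\C$ no longer appear in the logarithm, and the factor $1/(2\rho)$ is optimal. Both terms of the first entry in the minimum are needed. The second entry is dimension-free. It gives $\rho^{-1}\log(CW/\eps)$ whenever $W\ge\sqrt\eps$, which includes every deterministic start.

These statements follow from bounds for each individual starting point, given in Theorem~\ref{thm:point}. Those bounds match for worst-case and for typical points. We do not claim that they match for every point; at the mode, for example, we only obtain an upper bound.

Lemma~\ref{lem:rate} evaluates $\rho$ up to absolute constants, which makes the order of the mixing time explicit for every Gaussian. Table~\ref{tab} lists the two-scale cases. For $\C=\diag(\kappa,1)$ and $\C=\diag(\kappa,1,1)$, at a fixed small accuracy, the mixing times have order $\sqrt\kappa$ and $\kappa/\log\kappa$, whereas \eqref{eq:BEO} gives $\sqrt\kappa\log\kappa$ and $\kappa$. In the second case the logarithm in \eqref{eq:BEO} cancels the entire superdiffusive gain in $\rho$, and our result shows that this gain does carry over to total variation.

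\begin{table}[t]
\centering
\begin{tabular}{|ccc|}
\hline
High modes & $\rho^{-1}\asymp$ & Speed as $\kappa\to\infty$\\
\hline
$j=1$ & $\sqrt{d(d+\kappa)}$ & ballistic\\
$j=2$ & $(d+\kappa)/\log(2+\kappa/d)$ & superdiffusive\\
$j\ge3$ & $d+j\kappa$ & diffusive\\
\hline
\end{tabular}
\caption{\textit{Here $\C^{-1}$ has $j$ eigenvalues $\kappa\ge1$ and $d-j\ge1$ eigenvalues $1$. By \eqref{eq:twosided}, for $\eps$ below an absolute constant, the worst-case mixing time from $E_2$ has order $\rho^{-1}\log(d/\eps)$. All implied constants are absolute.}}
\label{tab}
\end{table}

\paragraph{General mixing lemma for random projections}
We begin with an elementary bound that holds for any law of the directions. Let $\gamma=\N(0,I)$. Let $w^{(1)},w^{(2)},\dots$ be independent copies of a random unit vector $w$, and let $Z_1,Z_2,\dots$ be independent standard normals, independent of the directions. With $\Pi_w=I-ww^T$, define
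\begin{equation}\label{eq:chain}
 Y_0=y,\qquad Y_k=\Pi_{w^{(k)}}Y_{k-1}+Z_kw^{(k)},\qquad P_k=\Pi_{w^{(k)}}\cdots\Pi_{w^{(1)}},\qquad P_0=I.
\end{equation}

\begin{lemma}\label{lem:general}
Let $2\rho$ be the smallest eigenvalue of $\Lambda=\E[ww^T]$. Given the directions, $Y_n$ has law $\N(P_ny,I-P_nP_n^T)$. Moreover,
\[ \TV(\law(Y_n),\gamma)\le(d+1+|y|^2)(1-2\rho)^n. \]
\end{lemma}

\begin{proof}
The first claim follows by induction. We have $\E P_n=(I-\Lambda)^n$. As in \cite[Lemma 1]{BEO}, the identity $\E|\Pi_wz|^2=|z|^2-z^T\Lambda z$ gives
\begin{equation}\label{eq:L2}
 \E|P_n^Tz|^2=\E|P_nz|^2\le(1-2\rho)^n|z|^2,\qquad \E\|P_n\|_F^2\le d(1-2\rho)^n.
\end{equation}
The density of $\N(0,1-b)$ is at most $(1-b)^{-1/2}$ times that of $\N(0,1)$, so these laws are at distance at most $b$. Diagonalizing, $\TV(\N(m,I-B),\N(m,I))\le\tr B$ for $0\preceq B\preceq I$. The first and second derivatives of the density of $\gamma$ in a unit direction have $L^1$ norm at most $1$. By Taylor's formula, every random vector $m$ therefore satisfies
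\begin{equation}\label{eq:shift}
 \TV(\E\,\N(m,I),\gamma)\le\tfrac12|\E m|+\tfrac14\E|m|^2.
\end{equation}
Taking $m=P_ny$ and $B=P_nP_n^T$ gives the bound $(d+|y|/2+|y|^2/4)(1-2\rho)^n$.
\end{proof}

The prefactor $d$ cannot be improved in this generality. For the Gibbs sampler on $\gamma$, some coordinate is still untouched with probability at least $t-t^2/2$, where $t=d(1-2\rho)^n$. Our main task is to reduce the prefactor to $\sqrt d$ for Hit-and-Run. This cannot be done with the directions held fixed. For $\C=I$ and $|y|^2=d$, the conditional mean $P_ny$ still has length of order $d^{1/4}$ at the cutoff time, and only the mixture over directions is close to $\gamma$.

We control this mixture with a truncated second moment over two independent copies, a method familiar from Gaussian detection problems \cite{IS} and from \cite{MP}. The conditional Gaussian representation is also used for Glauber dynamics in \cite{GG,Bristiel}. The new step is to reveal the absolute values of the coordinates of each $w^{(k)}$, in an eigenbasis of $\C$, and to average only over their signs. This leaves Rademacher sums with variance proxies given by commuting diagonal matrices. It copes with the heavy tails of the ballistic regime and produces no dependence on $\kappa$.

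\paragraph{Organization of paper}
Section~\ref{sec:sampler} collects moment estimates for the directions. Section~\ref{sec:gauss} proves the upper and lower bounds, deduces the mixing times, and evaluates $\rho$. Section~\ref{sec:kacz} records a consequence for the randomized Kaczmarz algorithm.

\section{The Hit-and-Run sampler in natural coordinates}\label{sec:sampler}

From now on $d\ge2$, $\C$ is positive definite, and $w$ is given by \eqref{eq:rho}. In the coordinates $y=\C^{-1/2}x$ the target is $\gamma$, and a step resamples the component along $w$. Hence Hit-and-Run is the chain \eqref{eq:chain}. The symbols $c,C,\lesssim,\asymp$ refer to positive absolute constants, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms.

After a rotation, $\C^{-1}=\diag(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$. We may write
\[ w_i=\sqrt{a_i/S}\;g_i,\qquad S=\sum\nolimits_ia_ig_i^2,\qquad g\sim\gamma. \]
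The signs of the $w_i$ are independent, uniform, and independent of their absolute values. So $\Lambda$ is diagonal, with entries $\lambda_i=\E w_i^2\in(0,1)$ summing to $1$. Let $i<j$ and $t=a_j/a_i$. Exchanging $g_i$ and $g_j$ turns $w_j^2$ into a quantity that is at least $ta_ig_i^2/(S+(t-1)a_ig_i^2)$. Since this expression increases with $t$,
\begin{equation}\label{eq:swap}
 w_j^2\ \text{ stochastically dominates }\ \frac{tw_i^2}{1+(t-1)w_i^2}\qquad\text{for }1\le t\le a_j/a_i.
\end{equation}
In particular $2\rho=\lambda_1\le\dots\le\lambda_d$ and $2\rho\le1/d$. Set
\[ r_i=1-\lambda_i,\qquad h=\lceil d/2\rceil,\qquad b_i=1+\lambda_i/\lambda_h, \]
and note that $\lambda_h\le2/d$. We will use two standard facts repeatedly. Linear forms $U,U'$ in independent uniform signs satisfy $\E[U^2U'^2]\le3\,\E U^2\,\E U'^2$. By Cauchy--Schwarz, a random variable $X\ge0$ satisfies
\begin{equation}\label{eq:CS}
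 \E\frac X{1+X}\ge\frac{(\E X)^2}{\E X+\E X^2}.
\end{equation}

The next lemma says that $w$ is spread over many coordinates, even after its law is reweighted by $w_j^2$. This is the property that the Gibbs sampler lacks.

\begin{lemma}\label{lem:moments}
For $d\ge16$ and all $i,j$, possibly equal,
\[ \E[w_j^2w_i^4]\lesssim\frac{\lambda_jb_i^2}{d^2},\qquad
 \E[w_j^2w_i^2]\lesssim\frac{\lambda_jb_i}{d},\qquad
 \sum_{l=1}^d\frac{\E[w_j^2w_l^4]}{b_l}\lesssim\frac{\lambda_j}d. \]
\end{lemma}

\begin{proof}
Let $\theta=a_h/S$ and $\chi=\sum_{i\ge h}g_i^2$. Then $\theta\le1/\chi$, and $\chi$ is chi-squared with $\ell\ge d/2$ degrees of freedom. Fix $(g_i)_{i<h}$ and the direction of $(g_i)_{i\ge h}$. Then $\chi w_j^2$ increases with $\chi$, while $\chi^{-2}$ decreases. Chebyshev's association inequality, under the law of $\chi$ reweighted by $1/\chi$, gives
\begin{equation}\label{eq:theta}
 \E[w_j^2\theta^2]\le\E[w_j^2\chi^{-2}]\le\lambda_j\frac{\E\chi^{-3}}{\E\chi^{-1}}=\frac{\lambda_j}{(\ell-4)(\ell-6)}\lesssim\frac{\lambda_j}{d^2}.
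\end{equation}
By Cauchy--Schwarz, also $\E[w_j^2\theta]\lesssim\lambda_j/d$. The association inequality further shows that $\E[g_i^{2k+2}f(g_i^2)]\le(2k+1)\E[g_i^{2k}f(g_i^2)]$ for nonincreasing $f\ge0$. Apply this with $f=S^{-3}$ and the other coordinates fixed. We get
\begin{equation}\label{eq:theta2}
 \E[w_j^2\theta^2g_i^4]\le15\,\E[w_j^2\theta^2]\lesssim\frac{\lambda_j}{d^2},\qquad
 \sum_l\E[w_j^2w_l^2\theta g_l^2]\le5\,\E[w_j^2\theta]\lesssim\frac{\lambda_j}d.
\end{equation}
Since $w_h^2=\theta g_h^2$, the first bound gives $\E w_h^6\lesssim\lambda_h/d^2$, and hence $\E w_h^4\lesssim\lambda_h/d$. Put $t_i=\min(a_i/a_h,d)$. For $i>h$, \eqref{eq:swap} and \eqref{eq:CS} yield
\[ \lambda_i\ge t_i\,\E\frac{w_h^2}{1+dw_h^2}\gtrsim t_i\lambda_h. \]
For $i\le h$ we have $t_i\le1$. Thus $t_i\lesssim b_i$ for all $i$. As $w_i^2=(a_i/a_h)\theta g_i^2\le1$,
\[ w_i^2\le t_i(\theta g_i^2+1/d)\lesssim b_i(\theta g_i^2+1/d). \]
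Together with \eqref{eq:theta2}, this proves the first and third claims. The second follows from the first by Cauchy--Schwarz.
\end{proof}

Second moments of $P_k$ are governed by the symmetric nonnegative matrix $T$ with entries $T_{ij}=\E(\Pi_w)_{ij}^2$, that is,
\[ T_{ii}=\E(1-w_i^2)^2,\qquad T_{ij}=\E[w_i^2w_j^2]\quad(i\ne j). \]
With $\lambda=(\lambda_i)_i$ and $\one=(1,\dots,1)$ we have $T\one=\one-\lambda$. For real $t\ge0$ let $\Theta(t)=\sum_ir_i^t$. The first estimate below is the classical bound on the number of walks by powers of degrees \cite{Hoffman,FG}. The second is a last-iterate bound of the kind studied for general random projections in \cite{DD,SK}; sign symmetry makes it elementary here.

\begin{lemma}\label{lem:T}
For all integers $k\ge0$, $\ \one\cdot T^k\one\le\Theta(k)$ and $\max_i(T^k\lambda)_i\le6/(k+1)$.
\end{lemma}

\begin{proof}
Let $(J_l)$ be the stationary chain with transition probabilities $T_{ij}/r_i$ and invariant law $r_i/\Theta(1)$. For $k\ge1$, H\"older's inequality gives
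$\one\cdot T^k\one=\Theta(1)\,\E[r_{J_1}\cdots r_{J_{k-1}}]\le\Theta(k)$. The case $k=0$ is an equality.

Next, $(T^k\lambda)_i$ is the probability that the killed chain with transition matrix $T$, started at $i$, dies at step $k+1$. Since $\sum_{j\ne l}T_{lj}\le\lambda_l$, each departure from a state is a death with probability at least $1/2$. The number $M$ of holding periods thus satisfies $\E M^2\le6$. Given the successive states, the holding times are independent geometric variables, and each takes a value $s\ge1$ with probability at most $1/s$. If they sum to $k+1$, one of them is at least $(k+1)/M$. Take a union bound over which one, and condition on the others. This bounds the conditional probability by $M^2/(k+1)$.
\end{proof}

For a starting point $y$, define
\[ R=d+|y|^2,\qquad \varphi=(1+y_j^2)_j,\qquad F_k=P_k(I+yy^T)P_k^T,\qquad p_k=\varphi\cdot T^{k-1}\lambda. \]
Sign symmetry gives $\E[(\Pi_w)_{ij}(\Pi_w)_{il}]=0$ for $j\ne l$. Using this, Lemma~\ref{lem:T} and $\lambda=(I-T)\one$, we obtain
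\begin{equation}\label{eq:pk}
 \E(F_k)_{jj}=(T^k\varphi)_j,\qquad p_k\le6R/k,\qquad \sum\nolimits_{k\ge1}p_k\le R.
\end{equation}

\section{Hit-and-Run in Gaussian distributions}\label{sec:gauss}

For $x\in\mathbb R^d$ and $y=\C^{-1/2}x$, write
\[ \Delta_n=\TV\big(\pi^n(x,\cdot),\gamma^\C\big),\qquad \alpha_n=|(I-\Lambda)^ny|,\qquad \beta_n=\Big(1+\frac{|y|^2}d\Big)\|(I-\Lambda)^n\|_F. \]
Note that $\alpha_n=|\E Y_n|$ and $\beta_n\ge(R/d)(1-2\rho)^n$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:point}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$, $\C$, $x$ and $n$.
\begin{enumerate}
\item[(i)] $\Delta_n\le C(\alpha_n+\beta_n)$.
\item[(ii)] If $\alpha_n+\beta_n\le1$, then $\Delta_n\ge c\,\alpha_n^2/(\alpha_n+\beta_n)$.
\item[(iii)] If $2\rho n\ge1$, then $\Delta_n\ge1-C(1+|y|^2/d)/\alpha_n^2$.
\item[(iv)] Along any sequence of $(d,\C,x,n)$ with $d\to\infty$, $\alpha_n\to\alpha<\infty$ and $\beta_n\to0$, we have $\Delta_n\to2\Phi(\alpha/2)-1$.
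\end{enumerate}
\end{theorem}

After two preparatory subsections, we prove (i) and (iv) in Section~\ref{sec:upper}, and (ii) and (iii) in Section~\ref{sec:lower}.

\subsection{Contraction in operator norm}

The conditional covariance $I-P_nP_n^T$ becomes well conditioned after $O(\rho^{-1})$ steps, with no factor $\log d$. This takes the place of the one-step overlap bound of \cite{BEO}.

\begin{lemma}\label{lem:op}
For all $n$, $\ \E\|P_n\|^{2d}\le20^de^{-cd\rho n}$ and $\PP(\|P_n\|>1/2)\lesssim(1-2\rho)^n$.
\end{lemma}

\begin{proof}
For $d$ below any absolute constant, both claims follow from \eqref{eq:L2} and $\|P_n\|\le1$. So let $d\ge16$, fix a unit vector $z$, and put $\psi(t)=t/(1+t)$. Apply \eqref{eq:CS} to the average over signs, and then use concavity of $\psi$ and \eqref{eq:swap}:
\[ \E\psi\big(d(w\cdot z)^2\big)\ge\tfrac13\E\psi\Big(d\sum\nolimits_iz_i^2w_i^2\Big)\ge\tfrac13\E\psi(dw_1^2)\ge cd\rho. \]
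The last step uses \eqref{eq:CS} again, with $\E w_1^4\lesssim\lambda_1/d$ from Lemma~\ref{lem:moments}. Since $|\Pi_wz|^{2d}\le e^{-d(w\cdot z)^2}\le1-\psi(d(w\cdot z)^2)$, iteration gives $\E|P_nz|^{2d}\le e^{-cd\rho n}$. The sphere has a $\frac12$-net of at most $5^d$ points, and $\|P_n\|\le2\max|P_nz|$ over this net. This proves the first claim. For $d\ge4/c$, Markov's inequality then gives
\[ \PP(\|P_n\|>1/2)\le\min(1,80e^{-c\rho n})^d\le80^{4/c}e^{-4\rho n}\lesssim(1-2\rho)^n.\qedhere \]
\end{proof}

\subsection{Averaging over signs}

Fix $n$ and $y$. Let $D_k$ be the diagonal matrix with entries $(w_i^{(k)})^2$, and let $\mathcal D=\sigma(D_1,\dots,D_n)$. Define
\[ G_k=\prod_{l=k+1}^n(I-D_l),\qquad \xi=(P_n-G_0)y,\qquad B=P_nP_n^T, \]
\[ q_k=w^{(k)}\cdot F_{k-1}w^{(k)}+\tr(D_kF_{k-1}),\qquad V=G_0^2+\sum_{k=1}^nq_kG_kD_kG_k. \]
The matrices $G_k$ and $V$ are diagonal and nonnegative. In this subsection only, $\E$ and $\PP$ are conditional on $\mathcal D$, so they are averages over finitely many signs. Put $\bar V=\E V$.

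The process $G_kP_k$ is a martingale from $G_0$ to $P_n$, with increments
\begin{equation}\label{eq:incr}
 G_kP_k-G_{k-1}P_{k-1}=-G_k\big(w^{(k)}w^{(k)T}-D_k\big)P_{k-1}.
\end{equation}
It satisfies self-normalized exponential bounds in the sense of de la Pe\~na, Klass and Lai \cite{PKL}.

\begin{lemma}\label{lem:exp}
For all $u\in\mathbb R^d$ and $0\preceq H\preceq I$,
\[ \E\exp\big(u\cdot\xi-32\,u^TVu\big)\le1,\qquad \E\exp\big(\tr(HB)-C\tr(HV)\big)\le1. \]
Moreover $\E\xi=0$, $\E[\xi\xi^T]\preceq64\bar V$ and $\E B\preceq C\bar V$.
\end{lemma}

\begin{proof}
Let $\E_k$ average over the signs of $w^{(k)}$ only. By \eqref{eq:incr}, the $k$-th increment of $u\cdot G_kP_ky$ is $X=\E_k[UU']-UU'$, where $U=w^{(k)}\cdot G_ku$ and $U'=w^{(k)}\cdot P_{k-1}y$. Let $\sigma^2=\E_kU^2=u^TG_kD_kG_ku$ and $\sigma'^2=\E_kU'^2$. We claim that
\begin{equation}\label{eq:onestep}
 \E_k\exp\big(X-32\sigma^2(U'^2+\sigma'^2)\big)\le1.
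\end{equation}
Put $s=\sigma\sigma'$; the case $s=0$ is trivial. Rademacher sums are sub-Gaussian, so $\E_ke^{U^2/(4\sigma^2)}\le\sqrt2$, and likewise for $U'$. By Cauchy--Schwarz, $\E_ke^{|X|/(4s)}\le\sqrt2e^{1/4}\le2$. If $s\le1/4$, the exponential series gives $\E_ke^X\le1+2(4s)^2\le e^{32s^2}$. If $s>1/4$, the inequality $|UU'|\le U^2/(4\sigma^2)+\sigma^2U'^2$ gives $\E_ke^{X-\sigma^2U'^2}\le\sqrt2e^s\le e^{32s^2}$. This proves \eqref{eq:onestep}. Since $U'^2+\sigma'^2\le q_k$, iterating over $k$ proves the first bound.

For the second, let $N_k=H^{1/2}G_kP_k$. Then $\|N_k\|\le1$, $\|N_0\|_F^2=\tr(HG_0^2)$ and $\|N_n\|_F^2=\tr(HB)$. Now $N_k-N_{k-1}=\E_k[UU'^T]-UU'^T$ with the vectors $U=H^{1/2}G_kw^{(k)}$ and $U'=P_{k-1}^Tw^{(k)}$. Put $\zeta=|U||U'|\le1$. The increment $X=\|N_k\|_F^2-\|N_{k-1}\|_F^2$ equals
\[ 2\big(\E_k[U^TN_{k-1}U']-U^TN_{k-1}U'\big)+\|N_k-N_{k-1}\|_F^2. \]
Hence $\E_kX\le\E_k\zeta^2$ and $|X|\le4(\zeta+\E_k\zeta)\le8$, so $\E_ke^X\le\exp(C\E_k\zeta^2)$. Also
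\[ \E_k\zeta^2\le3\,\E_k|U|^2\,\E_k|U'|^2\le3\tr(HG_kD_kG_k)\,q_k. \]
Iterating proves the second bound. The last three claims follow by expanding the first bound at $u=0$ and by applying Jensen's inequality to the second.
\end{proof}

\begin{lemma}\label{lem:compare}
$\TV\big(\law(Y_n\mid\mathcal D),\N(G_0y,I)\big)\lesssim\E\|V\|_F+\PP(\|P_n\|>1/2)$.
\end{lemma}

\begin{proof}
Let $f_{\xi,B}$ be the density of $\N(\xi,I-B)$ with respect to $\gamma$. We first show that for all vectors $\xi,\xi'$ and all $0\preceq B,B'\preceq I/4$,
\begin{equation}\label{eq:mehler}
 \int f_{\xi,B}f_{\xi',B'}\,d\gamma\le\exp\big(\xi\cdot\xi'+\tr(BB')\big).
\end{equation}
For $\|Q\|<1$ consider the Mehler kernel $k_Q(z,\cdot)=f_{Qz,QQ^T}$. It is the joint density, with respect to $\gamma\otimes\gamma$, of two standard Gaussian vectors with cross-covariance $Q$. So $k_Q(z,z')=k_{Q^T}(z',z)$, and composing two such kernels multiplies their matrices. By continuity we may assume $B,B'$ invertible and write $\xi=B^{1/2}z$, $\xi'=B'^{1/2}z'$. The integral is then $k_Q(z,z')$ with $Q=B'^{1/2}B^{1/2}$. Since $(I-QQ^T)^{-1}\succeq I$,
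\[ k_Q(z,z')\le\det(I-QQ^T)^{-1/2}e^{|z'|^2/2-|z'-Qz|^2/2}\le e^{\tr(QQ^T)+z'\cdot Qz}, \]
which is \eqref{eq:mehler}.

Let $\A=\{\|P_n\|\le1/2,\ \|V\|_F\le c_0\}$ for a small absolute constant $c_0$, and let $f=\E[f_{\xi,B}1_\A]$. By Lemma~\ref{lem:general}, the law of $Y_n-G_0y$ given $\mathcal D$ is $f\gamma$ plus a measure of mass $\PP(\A^c)$. Since $\|\bar V\|_F\le\E\|V\|_F$ and $\PP(\A^c)\le\PP(\|P_n\|>1/2)+\E\|V\|_F/c_0$, it suffices to prove
\begin{equation}\label{eq:goal}
 \|f-\PP(\A)\|_{L^2(\gamma)}^2\lesssim\|\bar V\|_F^2+\PP(\A^c)^2.
\end{equation}
Let primes denote an independent copy of all the signs, with the same $\mathcal D$, and write $\langle X\rangle=\E[X1_\A1_{\A'}]$. Combine \eqref{eq:mehler} with $e^{s+t}\le(e^{2s}+e^{2t})/2$ and $e^{2s}-1-2s\le2(\cosh2s-1)$. The left side of \eqref{eq:goal} is then at most
\begin{equation}\label{eq:three}
 \langle\xi\cdot\xi'\rangle+\langle\cosh(2\xi\cdot\xi')-1\rangle+\tfrac12\langle e^{2\tr(BB')}-1\rangle.
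\end{equation}
By Lemma~\ref{lem:exp} and Cauchy--Schwarz, the first term equals $|\E[\xi1_{\A^c}]|^2\le64\|\bar V\|\,\PP(\A^c)$, which is of the required size.

For $X\ge1$ and $U\ge0$ we have $X-1\le(X^2-1)e^{-U}+e^U-1$, as one sees by separating the cases $X\le e^U$ and $X>e^U$. Hence $\E[X^2e^{-U}]\le1$ implies $\E[(X-1)1_\A]\le\E U+\E[(e^U-1)1_\A]$. By Lemma~\ref{lem:exp} and $\cosh^2t\le\cosh2t$, there is thus an absolute constant $C_1$ such that for all $u$ and all $0\preceq H\preceq I/2$,
\begin{align}
 \E[(\cosh(u\cdot\xi)-1)1_\A]&\le C_1u^T\bar Vu+\E[(e^{C_1u^TVu}-1)1_\A],\label{eq:I}\\
 \E[(e^{\tr(HB)}-1)1_\A]&\le C_1\tr(H\bar V)+\E[(e^{C_1\tr(HV)}-1)1_\A].\label{eq:II}
\end{align}
Take $c_0=1/(8C_1)$. We use each of these inequalities twice, once for each copy.

Apply \eqref{eq:II} with $H=2B'$, and then to the primed copy with $H=2C_1V$. Using $\E B'\preceq C\bar V$,
\[ \langle e^{2\tr(BB')}-1\rangle\le C\|\bar V\|_F^2+\langle e^{2C_1^2\tr(VV')}-1\rangle. \]
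Next, \eqref{eq:I} with $u=2\xi'$ gives
\[ \langle\cosh(2\xi\cdot\xi')-1\rangle\le C\|\bar V\|_F^2+\langle e^{4C_1\xi'^TV\xi'}-1\rangle. \]
The last exponential is the mean of $\cosh(u\cdot\xi')$ over $u\sim\N(0,8C_1V)$. Apply \eqref{eq:I} to the primed copy and integrate over $u$:
\[ \langle e^{4C_1\xi'^TV\xi'}-1\rangle\le C\|\bar V\|_F^2+\langle\det(I-16C_1^2VV')^{-1/2}-1\rangle. \]
On $\A\cap\A'$ we have $16C_1^2\tr(VV')\le1/4$. Both remaining brackets are therefore at most $C\,\E\tr(VV')=C\|\bar V\|_F^2$. Inserting these bounds in \eqref{eq:three} proves \eqref{eq:goal}.
\end{proof}

\subsection{Total variation distance of Hit-and-Run: Upper bound}\label{sec:upper}

Expectations are unconditional again. It remains to estimate $V$ and $G_0y$.

\begin{lemma}\label{lem:V}
There are absolute constants $d_0,C_0$ with the following property. Let $d\ge d_0$ and $\vartheta=C_0/d$, and suppose that $\delta\in(0,1]$ satisfies $\beta_n\le\delta$ and $\alpha_n^2\beta_n\le\delta^2$. Then
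\[ \E\|V\|_F\lesssim\delta,\qquad \E|G_0y|^2\le(d\beta_n)^\vartheta\alpha_n^{2-2\vartheta}+\delta. \]
\end{lemma}

\begin{proof}
\emph{Step 1: an effective rate.} Since $\beta_0>1$, we have $n\ge1$. Define $\mu$ by
\[ Re^{-\mu n}=\delta\sqrt d. \]
Then $\mu n\ge\frac12\log d\ge2$ if $d_0$ is large. The assumption $\beta_n\le\delta$ says that $\Theta(2n)\le de^{-2\mu n}$. As $\Theta$ is log-convex and $\Theta(0)=d$,
\begin{equation}\label{eq:Theta}
 \Theta(t)\le de^{-\mu t}\qquad(0\le t\le2n).
\end{equation}
Let $\Theta_y(t)=\sum_iy_i^2r_i^t$. Then $\Theta_y(0)\le R$, $\Theta_y(n)\le R\,\Theta(2n)^{1/2}=d\beta_n$ and $\Theta_y(2n)=\alpha_n^2$. H\"older's inequality gives the first of the bounds
\begin{equation}\label{eq:Thetay}
 \Theta_y((2-t)n)\le(d\beta_n)^t\alpha_n^{2-2t}\quad(0\le t\le1),\qquad \Theta_y(3k/2)\le Re^{-\mu k}\quad(0\le k\le n).
\end{equation}
The choice $t=1/2$ gives the second for $k=n$, and interpolation with $k=0$ gives the rest.

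From $\frac d2r_h^{2n}\le\Theta(2n)$ we get $e^{-4\lambda_hn}\le r_h^{2n}\le2e^{-2\mu n}\le e^{-\mu n}$. Hence
\[ \mu\le4\lambda_h\le8/d,\qquad b_i\le1+4\lambda_i/\mu. \]
Call $i$ \emph{slow} if $\lambda_i\le8\mu$, and \emph{fast} otherwise. For slow $i$, Lemma~\ref{lem:moments} gives $\E w_i^4\le\vartheta\lambda_i$; this fixes $C_0$. Take $d_0\ge6C_0$ and put $\omega_i=\E(1-w_i^2)^4$. By Bernoulli's inequality and $(1-t)^4\le1-4t+6t^2$,
\begin{equation}\label{eq:slowfast}
 T_{ii}\le r_i^{2-\vartheta}\ \text{ and }\ \omega_i\le r_i^3\quad\text{for slow }i,\qquad \omega_i\le T_{ii}\le e^{-\lambda_i}\quad\text{for all }i.
\end{equation}
Consequently
\[ \E|G_0y|^2=\sum\nolimits_iy_i^2T_{ii}^n\le\Theta_y((2-\vartheta)n)+Re^{-8\mu n}. \]
Since $Re^{-2\mu n}\le\delta$, \eqref{eq:Thetay} yields the second claim of the lemma. Similarly,
\begin{equation}\label{eq:G0}
 \big(\E\|G_0^2\|_F\big)^2\le\sum\nolimits_i\omega_i^n\le\Theta(2n)+de^{-8\mu n}\le2de^{-2\mu n}\le2\delta^2.
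\end{equation}

\emph{Step 2: decay of $p_k$.} Let $L=\lfloor1/\mu\rfloor$. For $L\le k\le n$, Lemma~\ref{lem:T} and \eqref{eq:Theta} give $\one\cdot T^k\one\le de^{-\mu k}$ and
\[ \lambda\cdot T^k\one=T^L\lambda\cdot T^{k-L}\one\le6\mu\,\Theta(k-L)\lesssim\mu de^{-\mu k}. \]
By Lemma~\ref{lem:moments}, it follows that
\[ \sum_{i\ne j}T_{ji}(T^k\one)_i\lesssim\frac{\lambda_j}d\,(\one+4\lambda/\mu)\cdot T^k\one\lesssim\lambda_je^{-\mu k}. \]
The final bound also holds for $k<L$, because the left side is at most $\lambda_j$. Therefore
\[ (T^k\one)_j\le T_{jj}^k+C\lambda_j\sum_{l=0}^{k-1}T_{jj}^l\,e^{-\mu(k-1-l)}\qquad(k\le n). \]
Let $\sigma_j=\max(e^{-\mu},r_j^{3/2})\ge e^{-1}$. By \eqref{eq:slowfast}, $T_{jj}\le\sigma_je^{-\lambda_j/4}$ for both slow and fast $j$. Summing the geometric series gives $(T^k\one)_j\lesssim\sigma_j^k$. With \eqref{eq:Theta} and \eqref{eq:Thetay} we obtain $\varphi\cdot T^k\one\lesssim Re^{-\mu k}$ for $k\le n$. A further use of Lemma~\ref{lem:T} gives
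\begin{equation}\label{eq:pdecay}
 p_k=T^{k-1-L}\varphi\cdot T^L\lambda\lesssim\mu Re^{-\mu k}\qquad(L<k\le n).
\end{equation}

\emph{Step 3: summation.} Fix $k$ and put $s=n-k$. The objects $F_{k-1}$, $w^{(k)}$ and $G_k$ are independent, and averaging over the signs of $w^{(k)}$ turns $q_k$ into $2\tr(D_kF_{k-1})$. By \eqref{eq:pk} and Cauchy--Schwarz,
\[ \E\big[q_k\|G_kD_kG_k\|_F\big]\le2\sum_j(T^{k-1}\varphi)_j\Big(\lambda_j\sum_i\E[w_j^2w_i^4]\,\omega_i^s\Big)^{1/2}. \]
We split the inner sum and use the first and third bounds of Lemma~\ref{lem:moments}:
\begin{align*}
 \sum_{i\text{ slow}}\E[w_j^2w_i^4]\,\omega_i^s&\lesssim\frac{\lambda_j}{d^2}\Theta(3s)\le\frac{\lambda_j}d\big(e^{-3\mu s}+e^{-2\mu n}\big),\\
 \sum_{i\text{ fast}}\E[w_j^2w_i^4]\,\omega_i^s&\lesssim\frac{\lambda_j}d\max_{i\text{ fast}}\frac{\lambda_i}\mu e^{-\lambda_is}\lesssim\frac{\lambda_j}d\,\frac{e^{-3\mu s}}{\mu(s+1)}.
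\end{align*}
With $\eta_s=1+(\mu(s+1))^{-1/2}$, this shows
\[ \E\big[q_k\|G_kD_kG_k\|_F\big]\lesssim d^{-1/2}p_k\big(e^{-\mu n}+\eta_se^{-3\mu s/2}\big). \]
If $k\le L$, then $s\ge n-1/\mu\ge1/\mu$, so $\eta_se^{-3\mu s/2}\lesssim e^{-\mu n}$. Now sum over $k$, using $\sum_kp_k\le R$ and, for $k>L$, the bound \eqref{eq:pdecay}:
\[ \sum_{k=1}^n\E\big[q_k\|G_kD_kG_k\|_F\big]\lesssim d^{-1/2}Re^{-\mu n}\Big(1+\mu\sum_{s\ge0}\eta_se^{-\mu s/2}\Big)\lesssim\delta. \]
Together with \eqref{eq:G0}, this proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point} (i) and (iv)]
Under the assumptions of Lemma~\ref{lem:V}, we have $(1-2\rho)^n\le\beta_n\le\delta$. So Lemmas~\ref{lem:op}, \ref{lem:compare} and \ref{lem:V} give
\begin{equation}\label{eq:approx}
 \TV\big(\law(Y_n),\E\,\N(G_0y,I)\big)\lesssim\delta.
\end{equation}
Note also that $\E G_0=(I-\Lambda)^n$.

For (i), Lemma~\ref{lem:general} covers $d<d_0$, and we may assume $\delta:=\alpha_n+\beta_n\le1$. Then Lemma~\ref{lem:V} applies and gives $\E|G_0y|^2\le d^\vartheta\delta^{2-\vartheta}+\delta\lesssim\delta$. Now combine \eqref{eq:approx} with \eqref{eq:shift}.

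For (iv), take $\delta=(1+\alpha_n)\sqrt{\beta_n}\to0$. Since $\vartheta\to0$ and $d^\vartheta\to1$, Lemma~\ref{lem:V} gives $\E|G_0y-\E G_0y|^2=\E|G_0y|^2-\alpha_n^2\to0$. By \eqref{eq:approx}, $\law(Y_n)$ is within $o(1)$ of $\N(\E G_0y,I)$. The distance of this law from $\gamma$ is $2\Phi(\alpha_n/2)-1$.
\end{proof}

\subsection{Total variation distance of Hit-and-Run: Lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:point} (ii) and (iii)]
We may assume $\alpha_n>0$. Let $u=(I-\Lambda)^ny/\alpha_n$, $X=u\cdot P_ny$ and $\sigma=|P_n^Tu|\le1$. Then $\E X=\alpha_n$, and given the directions, $u\cdot Y_n\sim\N(X,1-\sigma^2)$.

(ii) Let $\delta=\alpha_n+\beta_n$. We claim that $\E X^2+\E\sigma^2\le C_2\delta$ for an absolute $C_2\ge1$. For $\E\sigma^2$, and for $\E X^2$ when $d<d_0$, this follows from \eqref{eq:L2}. For $d\ge d_0$, Lemmas~\ref{lem:exp} and \ref{lem:V} give $\E X^2\le2\E|G_0y|^2+128\,\E\|V\|_F\lesssim\delta$. Now test against $\sin(tu\cdot z)$ with $0<t\le1$, which has mean zero under $\gamma$:
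\[ 2\Delta_n\ge e^{-t^2/2}\,\E\big[\sin(tX)e^{t^2\sigma^2/2}\big]\ge e^{-t^2/2}\big(t\alpha_n-t^2\E X^2-t^2\E\sigma^2\big). \]
The choice $t=\alpha_n/(2C_2\delta)$ proves (ii).

(iii) We claim that $\operatorname{Var}X\lesssim R/d$. For $d<16$ this follows from $|X|\le|y|$. Otherwise let $u_k=(I-\Lambda)^{n-k}u$. Then $u_k\cdot P_ky$ is a martingale from $\alpha_n$ to $X$. By sign symmetry, \eqref{eq:pk} and Lemma~\ref{lem:moments}, its $k$-th increment has variance at most
\[ \E\big[(w^{(k)}\cdot u_k)^2(w^{(k)}\cdot P_{k-1}y)^2\big]\le3\sum_{i,j}u_{k,i}^2(T^{k-1}\varphi)_j\E[w_i^2w_j^2]\lesssim\frac{p_k}d\Big(1+\frac{c_{n-k}}{\lambda_1}\Big), \]
where $c_s=u^T\Lambda(I-\Lambda)^{2s}u$. The sequence $c_s$ is decreasing with sum at most $1$, so $c_s\le1/(s+1)$. Splitting at $k=n/2$ and using \eqref{eq:pk} gives $\sum_kp_kc_{n-k}\le14R/n$. Since $\lambda_1n\ge1$, the claim follows. Thus $\operatorname{Var}(u\cdot Y_n)\lesssim R/d$. Chebyshev's inequality for the half-space $\{z:u\cdot z>\alpha_n/2\}$, under both $\law(Y_n)$ and $\gamma$, proves (iii).
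\end{proof}

\subsection{Mixing and cutoff of Hit-and-Run}

\begin{theorem}\label{thm:mix}
Let $d\ge2$, let $\C$ be positive definite, and let $\eps\in(0,1)$ and $K\ge1$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:general} holds for every initial law $\nu$.
\item[(b)] The bounds \eqref{eq:twosided} hold for every $n$, and \eqref{eq:cutoff} holds with a constant depending only on $K$ and $\eps$.
\item[(c)] Let $n_*=\min\{n:\|(I-\Lambda)^n\|_F\le1\}$ and $\eta\in(0,1)$. For all $x$ outside a set of $\gamma^\C$-measure at most $\eta$, we have $|\tmix(\eps,\delta_x)-n_*|\le C_{\eps,\eta}/\rho$.
\item[(d)] Consider a sequence of targets with $d\to\infty$ such that
$\lim_{\eta\downarrow0}\limsup_d\frac1d\#\{i:a_i\le(1+\eta)a_1\}=0$.
For fixed $s\in\mathbb R$ and $n=\lfloor(\log(K\sqrt d)+s)/(2\rho)\rfloor$,
\[ \sup_{x\in E_K}\TV\big(\pi^n(x,\cdot),\gamma^\C\big)\longrightarrow2\Phi(e^{-s}/2)-1. \]
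\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:point} (i),
\begin{equation}\label{eq:worst}
 \Delta_n\lesssim d^{-1/2}(d+|y|^2)(1-2\rho)^n.
\end{equation}

(a) The mean of $|y|^2$ under $\nu$ is at most $2d+2W^2$. Integrating \eqref{eq:worst} therefore gives the first entry of the minimum. For the second, couple the initial point $Y_0$ optimally with $\tilde Y_0\sim\gamma$, and use the same directions for both chains. Given the initial points and the directions, the two laws are Gaussian with a common covariance. If $\|P_n\|\le1/2$, this covariance is at least $\frac34I$, and their distance is at most $|P_n(Y_0-\tilde Y_0)|$. Lemma~\ref{lem:op} and \eqref{eq:L2} give
\[ \TV(\nu\pi^n,\gamma^\C)\le C(1-2\rho)^n+W(1-2\rho)^{n/2}, \]
which yields the second entry.

(b) Both upper bounds follow from \eqref{eq:worst}. For the lower bounds take $y=\sqrt d\,e_1$, so that $\alpha_n=\sqrt d(1-2\rho)^n$ and $\beta_n\le2\alpha_n$. Once $\alpha_n\le1/3$, Theorem~\ref{thm:point} (ii) gives $\Delta_n\gtrsim\alpha_n$. At the first such time $\alpha_n\ge1/6$, and $\Delta_n$ is nonincreasing, so $\Delta_n\gtrsim1$ at all earlier times. This proves \eqref{eq:twosided}.

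Now let $n=\lfloor(\frac12\log d-s)/(2\rho)\rfloor$ with $s>0$. If $2\rho n<1$, then $(\log d)/(4\rho)\le(s+2)/(2\rho)$, and the lower bound in \eqref{eq:cutoff} is trivial. Otherwise $1-2\rho\ge e^{-2\rho-4\rho^2}$ and $2\rho\le1/d$ give $\alpha_n\ge e^{s-1}$. By Theorem~\ref{thm:point} (iii), $\Delta_n>\eps$ when $s$ is large in terms of $\eps$ alone.

(c) Let $y\sim\gamma$. Then $\E|y|^2=d$ and $\E\alpha_{n_*}^2=\Theta(2n_*)\le1$. For $n=n_*-1$ we have $\Theta(2n)>1$, so for all $t>0$,
\[ \PP(\alpha_n^2\le t)\le e\,\E e^{-\alpha_n^2/t}=e\prod\nolimits_i(1+2r_i^{2n}/t)^{-1/2}\le e\sqrt{t/2}. \]
With probability at least $1-\eta$, the three quantities $|y|^2/d$, $\alpha_{n_*}+\beta_{n_*}$ and $1/\alpha_{n_*-1}$ are thus bounded in terms of $\eta$. Each step multiplies $\alpha_n$ and $\beta_n$ by at most $1-2\rho$. Let $s$ be large in terms of $\eps$ and $\eta$. Then Theorem~\ref{thm:point} (i) gives $\Delta_n\le\eps$ at $n=n_*+\lceil s/\rho\rceil$. At $n=n_*-1-\lceil s/\rho\rceil$, either $2\rho n<1$ and the lower bound is trivial, or (iii) gives $\Delta_n>\eps$.

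(d) Here $\max_{E_K}\alpha_n=K\sqrt d\,r_1^n\to e^{-s}$. By Theorem~\ref{thm:point} (iv), applied along subsequences, it suffices to show $\Theta(2n)\to0$. Fix $\eta\in(0,1)$. If $a_i>(1+\eta)a_1$ and $d$ is large, then \eqref{eq:swap} and Lemma~\ref{lem:moments} give
\[ \lambda_i\ge(1+\eta)(\lambda_1-\E w_1^4)\ge(1+\eta/2)\lambda_1. \]
These indices contribute $O_{K,s}(d^{-\eta/2})$ to $\Theta(2n)$ in total. Each remaining index contributes $O_{K,s}(1/d)$. Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Discussion of the mixing time}

\paragraph{Distant starting points}
The term $W^2/\sqrt d$ in \eqref{eq:general} is sharp. Let $\C=I$, so that $2\rho=1/d$. Take $|y|^2=d^a$ with $a>1$ fixed, and $n=\lfloor d\log(|y|^2/\sqrt d)-sd\rfloor$. By rotation invariance, $|P_ny|^2/|y|^2$ is a product of $n$ independent copies of $1-w_1^2$, so its relative variance is $O(n/d^2)$. Hence $|P_ny|^2/\sqrt d\to e^s$ in probability, while $\E\|P_n\|_F^2=o(\sqrt d)$. Given the directions, $|Y_n|^2$ has mean $d+|P_ny|^2-\|P_n\|_F^2$ and variance at most $2d+4|P_ny|^2$. Chebyshev's inequality gives $\liminf_d\Delta_n\ge1-16e^{-2s}$. So \eqref{eq:general} is attained here up to an additive $O_\eps(\rho^{-1})$.

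\paragraph{The rate for an arbitrary spectrum}
The matrix $\Lambda$ also arises in Gaussian sketching, where lower bounds and approximations are available \cite{GR,DLLM}. The following two-sided formula covers all spectra, including those dominated by one or two eigenvalues.

\begin{lemma}\label{lem:rate}
Let $s_1=\sum_{i\le d}a_i$, $s_2=\sum_{i\le d-1}a_i$ and $s_3=a_1+\sum_{i\le d-2}a_i$. Then
\[ \rho\asymp\frac{a_1}{\sqrt{s_1s_2}}\Big(1+\log\frac{s_2}{s_3}\Big). \]
\end{lemma}

\begin{proof}
Inserting $1/S=\frac12\int_0^\infty e^{-tS/2}dt$ into $2\rho=\E[a_1g_1^2/S]$ gives
\[ \rho=\frac{a_1}4\int_0^\infty Q(t)^{-1/2}\,dt,\qquad Q(t)=(1+ta_1)^2\prod_{i=1}^d(1+ta_i). \]
We have $s_1\ge s_2\ge s_3$, and $Q(t)\le e^2(1+ts_1)(1+ts_2)$ for $t\le1/s_3$. After any $j\le2$ entries are deleted from the list $a_1,a_1,a_2,\dots,a_d$, the rest sum to at least $s_{j+1}$. So for $k\le3$, the coefficient of $t^k$ in $Q$ is at least $s_1\cdots s_k/k!$. Hence $Q(t)\gtrsim\prod_{k\le3}(1+ts_k)$ for all $t\ge0$. It follows that $[0,1/s_2]$ and $[1/s_2,1/s_3]$ contribute amounts of order $(s_1s_2)^{-1/2}$ and $(s_1s_2)^{-1/2}\log(s_2/s_3)$ to the integral, while $[1/s_3,\infty)$ contributes $O((s_1s_2)^{-1/2})$.
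\end{proof}

Table~\ref{tab} follows by substitution. For $d\le4$ it agrees with the rates computed in \cite[Table 1]{BEO}. It also shows that a single high mode leads to ballistic mixing in every dimension once $\kappa\ge d$.

\section{Coordinate-free randomized Kaczmarz algorithm}\label{sec:kacz}

Let $Ax=b$ be a consistent system, where $A\in\mathbb R^{N\times d}$ has rank $d$, and let $x^*$ be its solution. The coordinate-free Kaczmarz iteration of \cite{BEO}, which is the Gaussian Kaczmarz method of \cite{GR}, projects onto $\{x:v\cdot(Ax-b)=0\}$ with $v$ uniform on $\mathbb S^{N-1}$. The unit normal $A^Tv/|A^Tv|$ has the law of $w$ in \eqref{eq:rho} for $\C^{-1}=A^TA$, and $x_n-x^*=P_n(x_0-x^*)$. By Lemma~\ref{lem:op} and Markov's inequality, for each $n$, with probability at least $1-4^{-d}$,
\[ |x_n-x^*|\le9e^{-c\rho n/2}\,|x_0-x^*|\qquad\text{for all $x_0$ and all consistent $b$ simultaneously.} \]
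So one sequence of $O(\rho^{-1}\log(2/\eps))$ directions reduces every initial error by the factor $\eps$. Summing the mean-square bound of \cite{BEO} over a basis gives such a uniform statement only with $\log(d/\eps)$ in place of $\log(2/\eps)$.

\end{document}
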